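# An open set of degree-zero matrices for which the linear complementarity problem with a subgradient is always solvable

Claude

*Autonomous unpublished manuscript*

In every sufficiently large dimension there is a nonempty open set of $R_0$-matrices of degree zero for which the linear complementarity problem with a subgradient is solvable, for every vector and every Lipschitz convex function. For each of these matrices, a suitable bounded continuous map in place of the subgradient leaves no solution. The proof uses cyclic monotonicity and a rigid configuration built from Gauss sums. The result extends to variational inequalities on closed convex sets whose recession cone is the nonnegative orthant.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R$ be convex. We study the problem of finding $x$ and $y\in\partial h(x)$ with

$$x\ge0,\qquad Mx+y+r\ge0,\qquad\langle x,Mx+y+r\rangle=0.\tag{1.1}$$

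Parida, Sen and Kumar [10] introduced it for support functions of compact convex sets. They proved, among other results, that it is always solvable when $M$ is regular in the sense of Karamardian [8]. Call $M$ *universal* if (1.1) is solvable for every $r$ and every globally Lipschitz convex $h$. This class of functions contains that of [10].

Recall that $M$ is an *$R_0$-matrix* if $x\mapsto\min(x,Mx)$ vanishes only at $0$. Almost every matrix has this property. The Brouwer degree of this map is written $\deg M$, and is locally constant on the open set of $R_0$-matrices. Suppose that, for $h=0$ and some $r$, every solution of (1.1) is strictly complementary and has a support $J$ with $\det M_{JJ}\ne0$. Then

$$\deg M=\sum_{\text{solutions}}\operatorname{sgn}\det M_{JJ},\tag{1.2}$$

where the empty determinant is $1$; see [4, Chapter 6] and [6].

Regular matrices have degree one, and a standard homotopy argument shows that every $R_0$-matrix of nonzero degree is universal. For later developments of this method see [1, 5]. When $M$ is symmetric, critical point theory [13] is also available, but an arbitrarily small change of $M$ destroys symmetry. Howe [7] found degree-zero matrices for which the problem with $h=0$ is solvable for every $r$ (see also [4, Chapter 6]). As far as we know, however, every previous criterion for universality that holds on an open set of $R_0$-matrices implies nonzero degree.

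It is therefore natural to ask whether the degree decides universality outside a null set of matrices. We show that it does not. In all large dimensions there is a nonempty open set of universal $R_0$-matrices of degree zero (Theorem 3). Moreover, no homotopy invariant of $R_0$-matrices decides universality in all dimensions (Corollary 1). We do not estimate the dimension required, and we do not characterise the universal matrices.

As in [10], we truncate the problem and examine the solutions on the artificial boundary. In degree zero their indices allow them to cancel. Cyclic monotonicity, however, imposes inequalities on their relative positions, and these can lock them in place like the balls of a jammed packing. They then survive while the truncation shrinks to a point, and that point is a true solution. Theorem 1 proves this principle, and Theorem 2 constructs a configuration to which it applies.

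## 2. The main results

Throughout, $e$ is the vector of ones. A map $S$ is *$\ell$-cyclically monotone* if

$$\sum_{i=1}^m\langle S(p_i),p_{i+1}-p_i\rangle\le0\qquad(m\le\ell,\ p_{m+1}=p_1),$$

for every choice of values if $S$ is multivalued. Subdifferentials, including normal cone maps, have this property for every $\ell$.

Let $V$ be a Euclidean space of dimension at least two, and let $N:V\to V$ be linear with $N+N^T=2I$. Let $X$ be a finite set of unit vectors such that

$$\sigma(x,y):=1-\langle Nx,y\rangle\ge0\qquad(x,y\in X).$$

A *contact* is an ordered pair $(x,y)$ of distinct points with $\sigma(x,y)=0$. For $\phi\in V^X$ and $\gamma\in\mathbb R^X$, put

$$L_{xy}(\phi,\gamma)=\gamma_y-\gamma_x-\langle N\phi_x,y-x\rangle-\langle Nx,\phi_y-\phi_x\rangle.$$

We call $X$ *jammed* if the following hold.

- **(J1)** For each $x\in X$, the set $X\setminus\{x\}$ affinely spans $V$, and some $(x,y)$ is a contact.
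- **(J2)** There are positive weights $w_{xy}$ on the contacts with $\sum w_{xy}L_{xy}\equiv0$.
- **(J3)** If $L_{xy}(\phi,\gamma)=0$ on all contacts, then $\phi_x=v+\Xi x+\theta_xx$, where $v\in V$, $\theta_x\in\mathbb R$, and $\Xi$ is skew-symmetric and commutes with $N$.

This adapts the notion of infinitesimal rigidity used for tensegrities [12] and spherical codes [3].

Suppose that $\phi$ in (J3) vanishes away from one point $x_0$. Pairing $\phi_x-\phi_y=0$ with $x-y$ gives $\theta_x+\theta_y=0$ for distinct $x,y\ne x_0$. By (J1), these $\theta_x$ vanish, and then so do $v$ and $\Xi$. Thus

$$\phi_{x_0}\in\mathbb Rx_0.\tag{2.1}$$

The same argument shows that the representation in (J3) is unique.

Fix a jammed set $X$ and put $\ell=2|X|$. For small $\rho>0$ let $N_\rho=N+\rho^2I$. Let $\mathcal F$ be the class of continuous maps $F:V\to V$ for which $F+N_\rho$ is $\ell$-cyclically monotone. Implied constants in estimates involving $\rho$ depend only on $N$, $X$ and the constants in the hypotheses.

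**Lemma 1.** *Let $F\in\mathcal F$, and for each $x\in X$ let $p_x,p'_x=x+O(\rho)$. Suppose that*

$$\langle F(p),\tilde p-p\rangle\ge-O(\rho^2)$$

*whenever $(x,y)$ is a contact, $p\in\{p_x,p'_x\}$ and $\tilde p\in\{p_y,p'_y\}$. Then:*

*(i) all these inner products are $O(\rho^2)$;*

*(ii) $p'_x-p_x\in\mathbb Rx+O(\rho^2)$;*

*(iii) $p_x\in v+\Xi x+\mathbb Rx+O(\rho^2)$ for all $x$, with $v,\Xi$ as in (J3) and of size $O(\rho^2+\max_x|p_x-x|)$.*

PROOF: There are at most $\ell$ points. Give the arc $p\to\tilde p$ the weight $\langle F(p)+N_\rho p,\tilde p-p\rangle$. No cycle has positive weight. Following Rockafellar [11, §24], let $\Gamma(p)$ be the largest weight of a path ending at $p$. Then

$$\Gamma(\tilde p)-\Gamma(p)\ge\langle F(p)+N_\rho p,\tilde p-p\rangle.$$

For each $x$ select one of $p_x,p'_x$, write it as $x+\phi_x$, and let $\gamma_x$ be the value of $\Gamma$ there. On a contact, expansion gives

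$$L_{xy}(\phi,\gamma)\ge\langle F(p),\tilde p-p\rangle-O(\rho^2)\ge-O(\rho^2),$$

where $p,\tilde p$ are the selected points. By (J2), $L_{xy}(\phi,\gamma)=O(\rho^2)$ on every contact. This proves (i). It also puts $(\phi,\gamma)$ within $O(\rho^2)$ of the common kernel of these forms, so (iii) follows from (J3) and uniqueness.

Finally, subtract two selections that differ only at $x$. The difference is supported at $x$, and is within $O(\rho^2)$ of an element of the kernel supported at $x$. Now (2.1) gives (ii). ∎

A unit vector $z$ is *inward* for $F$ if $F(z)=-\mu z$ with $\mu\ge0$. Let $U$ be open in the unit sphere, and suppose that $F$ has no zero in $\overline U$ and no inward point on $\partial U$. Define $\operatorname{ind}(F,U)$ as the degree at $0$ of $p\mapsto F(p/|p|)+p$ on the open cone over $U$, where its zero set is compact.

The index is additive, and is constant under homotopies for which it stays defined. A nonzero index implies an inward point in $U$. If $F$ has no zero on the unit sphere $\mathbb S$, its degree on the unit ball satisfies

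$$\deg F=1-\operatorname{ind}(F,\mathbb S).\tag{2.2}$$

Indeed, continuing $F$ outside the ball by $F(p/|p|)+p-p/|p|$ gives a map of total degree one.

Put $U_x=\{z\in\mathbb S:|z-x|<\rho\}$. Call $F\in\mathcal F$ *locked* if, for every $x\in X$:

- $F$ has no zero in $\overline U_x$;
- every inward point $z\in\overline U_x$ satisfies $|z-x|<\rho^{3/2}$;
- $\operatorname{ind}(F,U_x)\ne0$.

No condition is placed on the sum of the indices.

**Theorem 1.** *If $X$ is jammed and $\rho$ is sufficiently small in terms of $N$ and $X$, then every locked map has a zero.*

PROOF: Suppose first that some $G\in\mathcal F$ has an inward point $z_x\in\overline U_x$ for every $x$. Then

$$\langle G(z_x),z_y-z_x\rangle=\tfrac12|G(z_x)|\,|z_y-z_x|^2\ge0.$$

Lemma 1(i) and (J1) give

$$G(z_x)=O(\rho^2).\tag{2.3}$$

Now let $F$ be locked and have no zero. Choose inward points $p_x\in U_x$. Lemma 1(iii) supplies $v,\Xi=O(\rho^{3/2})$. For $0\le\tau\le1$ define

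$$F_\tau(z)=(1-\tau\rho)^{-1}\exp(-\tau\Xi)\,F\big(\tau v+(1-\tau\rho)\exp(\tau\Xi)z\big).$$

These maps have no zero. They lie in $\mathcal F$, because $\exp(\tau\Xi)$ is orthogonal and commutes with $N_\rho$.

Suppose that $F_\tau$ has an inward point $z_x$ in every $\overline U_x$, and put

$$p'_x=\tau v+(1-\tau\rho)\exp(\tau\Xi)z_x=z_x+\tau(v+\Xi x-\rho x)+O(\rho^2).$$

By (2.3), both $F(p_x)$ and $F(p'_x)$ are $O(\rho^2)$. Lemma 1(ii) therefore gives

$$z_x\in(1-\tau)(v+\Xi x)+\mathbb Rx+O(\rho^2).$$

Since $z_x$ is a unit vector near $x$,

$$|z_x-x|=O\big((1-\tau)\rho^{3/2}+\rho^2\big).\tag{2.4}$$

If an inward point ever lay on some $\partial U_x$, there would be a first such time $\tau^*>0$. Before $\tau^*$ all the indices are nonzero. By compactness, every $\overline U_x$ contains an inward point at time $\tau^*$, and (2.4) gives a contradiction.

The indices are therefore constant, and (2.4) at $\tau=1$ shows that $F_1$ is locked. Iterating, we obtain locked maps

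$$z\mapsto(1-\rho)^{-j}Q_j^TF\big(c_j+(1-\rho)^jQ_jz\big),$$

where $Q_j$ is orthogonal and $|c_{j+1}-c_j|\le(1-\rho)^j$. The centres converge to a point $c$. By (2.3), $|F|\le(1-\rho)^j$ at some point at distance $(1-\rho)^j$ from $c_j$. Hence $F(c)=0$, a contradiction. ∎

We next construct a jammed set, from the quadratic phases used for mutually unbiased bases [14]. Let $s$ be an odd power of $7$, and let $\mathbb F$ be the field with $q=s^2$ elements. Put $\zeta=\exp(2\pi i/7)$ and $\psi(a)=\zeta^{\operatorname{Tr}a}$, the trace being to $\mathbb F_7$. Let $\eta$ be the quadratic character of $\mathbb F$, with $\eta(0)=0$. It equals $1$ on $\mathbb F_7^*$. We use the Gauss sums [9, Theorems 5.12, 5.15, 5.33]

$$\sum_v\psi(av^2+bv)=s\,\eta(a)\,\psi(-b^2/4a)\quad(a\ne0),\qquad\sum_a\eta(a)\psi(az)=s\,\eta(z).\tag{2.5}$$

We also use Weil's bound [9, Theorem 5.41]: if a polynomial $f$ of degree at most four is not a constant times a square, then $|\sum_u\eta(f(u))|\le3s$.

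For $t=(a,b)\in\mathbb F^2$ with $a\ne0$, put $j(t)=-\operatorname{Tr}(b^2/4a)$. Write a function of zero sum on $\mathbb F_7$ as $\beta(j)=\sum_{\kappa\ne0}\hat\beta_\kappa\zeta^{\kappa j}$. By (2.5),

$$\Sigma_\beta(t):=\sum_{v\in\mathbb F}\beta\big(\operatorname{Tr}(av^2+bv)\big)=\begin{cases}q\beta(0),&t=0,\\0,&a=0,\ b\ne0,\\s\,\eta(a)\,\beta(j(t)),&a\ne0.\end{cases}\tag{2.6}$$

Let $\omega=(0,1,1,-1,1,-1,-1)$ be the Legendre symbol modulo $7$, listed at $0,\dots,6$. Put

$$T_j=\{t:\eta(a)=\omega(j),\ j(t)=j\}\quad(2\le j\le6),\qquad T=T_2\cup\dots\cup T_6.$$

Identify $\xi=(z,u)\in\mathbb F^2$ with the character $\xi(t)=\psi(az+bu)$. For $\kappa\in\mathbb F_7^*$, let $\Pi_\kappa$ be the parabola $\{(\kappa v^2,\kappa v):v\in\mathbb F\}$.

A complex function on $\mathbb F^2$ is *admissible* if it is a linear combination of characters from these six parabolas. It is *symmetric* if it has the form $c+\Sigma_\beta$. Equivalently, it is admissible and its coefficients are constant on each $\Pi_\kappa\setminus\{0\}$.

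**Lemma 2.** *Let $q$ be sufficiently large. If $A,B$ are admissible, $\chi$ is a character and $A+\chi B=0$ on $T$, then $A+\chi B=A_0+\chi B_0$ on $\mathbb F^2$, where $A_0$ and $B_0$ are symmetric and vanish on $T$.*

PROOF: In this proof all implied constants are absolute. For $a\ne0$, the indicator of $T_j$ is

$$\tfrac1{14}\big(1+\omega(j)\eta(a)\big)\sum_{\mu\in\mathbb F_7}\zeta^{-\mu j}\psi(-\mu b^2/4a).$$

Put $k_j(\xi)=q^{-2}\sum_{t\in T_j}\xi(t)$ and $R_\mu=z+u^2/\mu$. Summing over $b$ and then $a$ by (2.5), we get

$$k_j(\xi)=\frac{1_{\xi=0}}{14}+\sum_{\mu\ne0}\frac{\zeta^{-\mu j}}{14}\left(\frac{\eta(R_\mu)}q+\frac{\omega(j)1_{R_\mu=0}}s\right)+O(s^{-1})1_{u=0}+O(s^{-3}).\tag{2.7}$$

In particular, $k_j(\xi)=\frac1{14}1_{\xi=0}+O(s^{-1})$.

Let $\Omega$ be the union of the parabolas $\Pi_\kappa$ and $\chi+\Pi_\kappa$. There are at most twelve, their vertices are $0$ and $\chi$, and two distinct ones meet in at most two points. For $f\in\mathbb C^\Omega$ put $\check f=\sum_\xi f(\xi)\xi$. The matrix $K_{\xi\xi'}=\sum_jk_j(\xi'-\xi)$ satisfies

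$$\langle Kf,f'\rangle=q^{-2}\sum_{t\in T}\check f(t)\overline{\check f'(t)}.$$

Let $\mathcal E$ be spanned by the indicators of the parabolas and of the vertices. We claim that, for $f\perp\mathcal E$ and $f_0\in\mathcal E$,

$$\big(\tfrac1{14}-O(q^{-1/4})\big)\|f\|^2\le\langle Kf,f\rangle=O(\|f\|^2),\qquad\langle Kf,f_0\rangle=O(q^{-1/4})\|f\|\|f_0\|.\tag{2.8}$$

Divide $\Omega$ into blocks by assigning each point to one parabola containing it. Each block omits $O(1)$ points of its parabola. Hence $f$ has sum $O(\|f\|)$ on each block. It also vanishes at the vertices.

The first term of (2.7) contributes $\frac5{14}I$ to $K$. The last two contribute a matrix of norm $O(s^{-1})$. For the other terms, consider two parabolas $z=\varphi(u)$ and $z=\varphi'(u')$, possibly equal. Between them, $R_\mu$ becomes

$$R(u,u')=\varphi'(u')-\varphi(u)+(u'-u)^2/\mu,$$

whose coefficient of $uu'$ is nonzero.

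The matrix $1_{R=0}$ has at most two nonzero entries in each row and column, apart from at most one row and one column of ones. Such a column is indexed by a vertex, where $f$ vanishes. Such a row sums $f$ over a block. These terms therefore contribute a vector of norm $O(\|f\|/s)$ to $Kf$.

For the matrix $\eta(R)/q$ there are three cases.

*Case 1.* $R$ is a constant times a square. Then $\eta(R)$ is, up to sign, the matrix of ones minus a permutation matrix. The contribution is again $O(\|f\|/s)$.

*Case 2.* $R=c(u-u_0)(u'-u'_0)$. The leading coefficients of $\varphi,\varphi'$ must then be $1/\mu,-1/\mu$. So there are at most two such terms in each block row and block column. Each has norm at most $\frac1{14}\big|\sum_{j=2}^6\zeta^{-\mu j}\big|\le\frac2{14}$, so their sum $K'$ has norm at most $\frac4{14}$.

On each block, $K'f$ is a combination of at most two functions $\eta(u-u_0)$, with coefficients $O(\|f\|/s)$. Thus its entries and its sums over parabolas are $O(\|f\|/s)$. The normalised generators of $\mathcal E$ have mutual inner products $O(1/s)$, so $\langle K'f,f_0\rangle=O(\|f\|\|f_0\|/s)$.

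*Case 3.* All other $R$. After transposing if necessary, either $u^2$ occurs in $R$, or $R=c(u-u_0)(u'-u'_0)+c'$ with $c'\ne0$. Let $u'\ne u''$, and consider the polynomial $R(\cdot,u')R(\cdot,u'')$.

In the second situation this is never a constant times a square. In the first, its factors are not proportional, so it can be one only if both have zero discriminant. The discriminant is a polynomial in $u'$ of degree at most two, and is nonzero because Case 1 is excluded.

By Weil's bound, all but $O(q)$ entries of $\eta(R)^T\eta(R)$ are therefore $O(s)$. Its Frobenius norm is $O(q^{3/2})$, so $\|\eta(R)/q\|=O(q^{-1/4})$.

Altogether $Kf=\frac5{14}f+K'f+O(q^{-1/4}\|f\|)$, and (2.8) follows.

Now write $A+\chi B=\check f+A_0+\chi B_0$, with $f\perp\mathcal E$ and $A_0,B_0$ symmetric. Take $B_0=0$ if $\chi$ is trivial. By (2.6), $A_0$ and $B_0$ have constant values $a_j,b_j$ on $T_j$. Since $A_0+\chi B_0=-\check f$ on $T$, the estimates for $k_j(0)$ and $k_j(\chi)$, together with (2.8), give $a_j,b_j=O(\|f\|)$.

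By (2.6), the same values are taken by some $\Sigma_\alpha,\Sigma_\beta$ with $\alpha,\beta=O(\|f\|/s)$. Then $\Sigma_\alpha+\chi\Sigma_\beta=\check f_0$ for some $f_0\in\mathcal E$ of norm $O(\|f\|)$. Consequently

$$\langle Kf,f\rangle=-\langle Kf,f_0\rangle=O(q^{-1/4})\|f\|^2.$$

For large $q$, (2.8) forces $f=0$, and then $a_j=b_j=0$. ∎

**Theorem 2.** *For every sufficiently large $q$ as above, there are a space $V$ of dimension $6(q-1)$ and a map $N$ admitting a jammed set of $q^2$ points.*

PROOF: Put $\varepsilon=1/s$, $d=(1,-1,0,0,0,0,0)$ and $\nu=\omega+\varepsilon d$. Then

$$7\hat\nu_\kappa=-i\sqrt7\,\omega(\kappa)+\varepsilon(1-\zeta^{-\kappa}),\qquad\operatorname{Re}\hat\nu_\kappa>0.$$

Let $\Lambda=\bigcup_\kappa\Pi_\kappa\setminus\{0\}$, and write $\hat\nu_\xi=\hat\nu_\kappa$ for $\xi\in\Pi_\kappa\setminus\{0\}$. On the real space $V=\{p\in\mathbb C^\Lambda:p_{-\xi}=\overline{p_\xi}\}$, the bilinear form

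$$G(p,p')=\sum_{\xi\in\Lambda}\hat\nu_\xi\,p_{-\xi}\,p'_\xi$$

is real, and $G(p,p)>0$ for $p\ne0$. Take the symmetric part of $G/(s-\varepsilon)$ as inner product. Define $N$ by $\langle Np,p'\rangle=G(p,p')/(s-\varepsilon)$.

Let $X$ consist of the vectors $x_g=(\xi(g))_{\xi\in\Lambda}$, for $g\in\mathbb F^2$. We have $G(x_g,x_{g+t})=\Sigma_\nu(t)-\varepsilon$. By (2.6), the $x_g$ are distinct unit vectors and

$$(s-\varepsilon)\,\sigma(x_g,x_{g+t})=s-\Sigma_\nu(t)\ge0.$$

The contacts are the pairs with $t\in T$. Each $T_j$ is nonempty by (2.7).

*Condition (J1).* A nonzero affine function on $V$ gives a nonzero admissible function of $g$. This cannot be supported at one point, since some of its Fourier coefficients vanish.

*Condition (J2).* Give weight $w_j/|T_j|$ to each contact with $t\in T_j$. The terms in $\gamma$ cancel. The terms in $\phi$ cancel provided that, for each $\xi\in\Lambda$, the weighted sum of $\operatorname{Re}\hat\nu_\xi(\xi(t)-1)$ over $T$ is zero.

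The maps $(a,b)\mapsto(ac^2,bc)$, $c\ne0$, preserve $T_j$. Hence all $\xi\in\Pi_\kappa\setminus\{0\}$ have the same mean on $T_j$, which by (2.5) is $(s\omega(j)\zeta^{\kappa j}-1)/(q-1)$. The condition becomes

$$\operatorname{Re}\Big[\hat\nu_\kappa\sum_jw_j\big(\omega(j)\zeta^{\kappa j}-s\big)\Big]=0\qquad(\kappa\ne0).$$

This says that the real function $D(m)=\sum_jw_j\big(\omega(j)\nu(m+j)-s\nu(m)\big)$ on $\mathbb F_7$ is odd. It has zero sum and $D(0)=0$, while

$$\begin{aligned}D(2)+D(-2)&=(1+\varepsilon)w_2+\varepsilon w_3+(1-\varepsilon)w_5-(2-\varepsilon)w_6,\\D(3)+D(-3)&=-2w_2+(1-\varepsilon)w_3+w_4-(2-\varepsilon)w_5.\end{aligned}$$

Thus $D$ is odd for the positive weights

$$(w_2,\dots,w_6)=\Big(1,\,1,\,3,\,1,\,\frac{2+\varepsilon}{2-\varepsilon}\Big).\tag{2.9}$$

*Condition (J3).* By (2.6), the symmetric functions vanishing on $T$ are exactly

$$c(\Sigma_\nu-s)+c'\Sigma_d.\tag{2.10}$$

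Such a function has the value $qc'$ at $0$.

Let $L(\phi,\gamma)$ vanish on the contacts, and index points by $g$. Expand $(\phi_g)_\xi=\xi(g)\sum_\chi f^\chi_\xi\chi(g)$. The quantity $-(s-\varepsilon)L_{g,g+t}$ equals $G(\phi_g,x_{g+t})+G(x_g,\phi_{g+t})$, plus a function of $g$ and a function of $g+t$. Hence

$$-(s-\varepsilon)L_{g,g+t}=\sum_\chi\chi(g)\big(A^\chi(t)+\chi(t)B^\chi(t)\big).$$

Here $A^\chi$ and $B^\chi$ are admissible, with respective coefficients $\hat\nu_\xi f^\chi_{-\xi}$ and $\hat\nu_\xi f^\chi_\xi$ at $\xi\in\Lambda$. Each function $A^\chi+\chi B^\chi$ vanishes on $T\cup\{0\}$. For trivial $\chi$, Lemma 2 and (2.10) make it a multiple of $\Sigma_\nu-s$.

For nontrivial $\chi$, take $A_0,B_0$ from Lemma 2, with parameters $(c_A,c'_A)$ and $(c_B,c'_B)$ in (2.10). Distinct parabolas meet in at most two points. So the identity $A^\chi-A_0=-\chi(B^\chi-B_0)$ shows that these differences have only $O(1)$ nonzero coefficients. For each $\kappa$, all but $O(1)$ of the $\xi\in\Pi_\kappa$ therefore satisfy

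$$c_A+c'_A\overline{\vartheta_\kappa}=f^\chi_\xi=c_B+c'_B\vartheta_\kappa,\qquad\text{where }\vartheta_\kappa=\hat d_\kappa/\hat\nu_\kappa.$$

Now

$$1/\vartheta_\kappa=\varepsilon-\tfrac{\sqrt7}2\,\omega(\kappa)\big(\cot(\pi\kappa/7)+i\big).$$

These are six distinct points, three on each of two parallel lines, so no line or circle contains them all. The $\vartheta_\kappa$ are thus not collinear, which means that $1,\vartheta,\overline\vartheta$ are linearly independent. It follows that $c'_A=c'_B=0$ and $c_A=c_B$.

In every case, $A^\chi+\chi B^\chi$ is a multiple of $(1+\chi)(\Sigma_\nu-s)$. Summing over $\chi$ and taking real parts, we find real numbers $\theta_x$ with

$$L_{xy}=(\theta_x+\theta_y)\,\sigma(x,y)\qquad\text{for all }x,y\in X.$$

The choice $\phi_x=\theta_xx$, $\gamma_x=\theta_x$ gives these same values. After subtracting it, we may assume that $\langle N\phi_x,y\rangle+\langle Nx,\phi_y\rangle$ is a function of $x$ plus a function of $y$.

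We finish as in [3, Lemma 2.1]. If $\sum c_x=0$ and $\sum c_xx=0$, then $\langle N\sum c_x\phi_x,y\rangle$ is constant on $X$, so $\sum c_x\phi_x=0$. Thus $\phi_x=v+\Xi x$ with $\Xi$ linear. Taking differences in both variables gives $N\Xi+\Xi^TN=0$. Adding the transpose shows that $\Xi$ is skew-symmetric, and then that it commutes with $N$. ∎

**Theorem 3.** *There is an $n_0$ such that, for every $n\ge n_0$, some nonempty open set $\mathcal O_n\subset\mathbb R^{n\times n}$ consists of universal $R_0$-matrices of degree zero.*

PROOF: Take $N,X$ from Theorem 2. Fix a small $\rho$, and then a much smaller $\delta\in(0,\rho^2)$. Since $x,y$ will serve as indices, we write $\lambda$ for the unknown of (1.1).

*Step 1: the matrix.* We have $|X|\equiv1\pmod3$. Select $(|X|-1)/3$ points of $X$. Through each selected $x$, choose a four-dimensional subspace on which the skew form $\langle(N-I)\,\cdot,\cdot\rangle$ vanishes. In it choose a set $Y_x$ of four unit vectors, one of them $x$, with

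$$(1+\rho^2)(1-\langle y,y'\rangle)=6\delta\qquad(y\ne y').$$

For the other points put $Y_x=\{x\}$. We call the $Y_x$ *clusters*. For small $\delta$, the unit vectors in the convex cone generated by $Y_x$ lie in $U_x$.

Index coordinates by the $n_0=2|X|-1$ points of the clusters. Define $H:\mathbb R^{n_0}\to V$ on the coordinate vectors by $He_y=N_\rho y$. To a matrix $P$ we associate

$$M=P-H^TN_\rho^{-1}H,\qquad\text{so that}\quad M_{yy'}=P_{yy'}-\langle N_\rho y,y'\rangle.$$

Let $M_0$ correspond to $P_0=(1+\rho^2-4\delta)ee^T+\delta I$. Its diagonal entries are $-3\delta$, and its other entries within a cluster are $2\delta$. As $\delta\to0$, the entries between distinct clusters $Y_x,Y_{x'}$ tend to $\sigma(x,x')+\rho^2(1-\langle x,x'\rangle)>0$. We may thus assume that they exceed $3\delta$. This sign pattern is that of Howe's examples [7].

Let $\mathcal P$ consist of the matrices obtained from $P_0$ by adding $\tau ee^T$, with $0\le\tau\le\rho$, and a diagonal matrix with entries in $[0,4\delta]$. A cluster is *on* if its added diagonal entries are all $0$, and *off* if they are all $4\delta$.

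Let $P\in\mathcal P$, and suppose that $0\ne\lambda\ge0$ satisfies $M\lambda\le0$ on its support $J$. At a smallest positive coordinate of $\lambda$, the row sum of $M_{JJ}$ must be nonpositive. Hence

$$J\text{ is one index, or two indices in the same cluster.}\tag{2.11}$$

That cluster cannot be off, since its entries would then be positive.

Suppose now that $\tau=0$ and every cluster is on or off. The possible $M_{JJ}$ are

$$(-3\delta)\qquad\text{and}\qquad\delta\begin{pmatrix}-3&2\\2&-3\end{pmatrix}.$$

These are nonsingular, so $M$ is an $R_0$-matrix. For $r=e$ and $h=0$, the solutions are $0$ and one vector for each such $J$. All are strictly complementary. Put $m_x=1$ if $|Y_x|=1$, and $m_x=4-6=-2$ otherwise. By (1.2),

$$\deg M=1-\sum_{Y_x\text{ on}}m_x.\tag{2.12}$$

In particular, $\deg M_0=1-|X|+(|X|-1)=0$.

*Step 2: reduction to $V$.* Let $P=P_1+E$, where $P_1$ is symmetric, $P_1\succeq\delta I$ and $\|E\|\le\delta/(2\ell)$. For a cycle of length at most $\ell$, with steps $\Delta_i=\lambda_{i+1}-\lambda_i$,

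$$\sum\langle P\lambda_i,\Delta_i\rangle=-\tfrac12\sum\langle P_1\Delta_i,\Delta_i\rangle+\sum\langle E(\lambda_i-\lambda_1),\Delta_i\rangle\le\big(\ell\|E\|-\tfrac\delta2\big)\sum|\Delta_i|^2\le0.$$

So $P$ is $\ell$-cyclically monotone (compare [2]). It is also strongly monotone.

Let $h$ be convex and Lipschitz. Problem (1.1) with data $(P,\,r-H^Tp,\,h)$ is an inclusion for a maximal, strongly monotone operator. It has a unique solution $\lambda(p)$, which is Lipschitz in $p$. Put

$$F(p)=H\lambda(p)-N_\rho p.$$

If $F(p)=0$, then $\lambda(p)$ solves (1.1) for $(M,r,h)$.

The vector $H^Tp$ is a value at $\lambda(p)$ of the sum of $P$, $r$, $\partial h$ and the normal cone map of the orthant. Hence $\sum\langle p_i,H\lambda(p_{i+1})-H\lambda(p_i)\rangle\le0$ on cycles of length at most $\ell$. Reversing the cycle and summing by parts shows that $F\in\mathcal F$.

Write $\lambda_P,F_P$ for the maps obtained when $r=0$ and $h=0$. They are positively homogeneous and jointly continuous in $P$ and $p$. Since $\partial h$ is bounded, strong monotonicity shows that $F-F_P$ is bounded.

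If $M$ is an $R_0$-matrix, then

$$\deg F_P=\deg M.\tag{2.13}$$

To see this, consider

$$(\lambda,p)\mapsto\big(\min(\lambda,P\lambda-H^Tp),\ p-N_\rho^{-1}H\lambda\big),$$

which vanishes only at the origin. Substitute $\lambda=\lambda'+\lambda_P(p)$. Then scale $p$ to zero in the first component and $\lambda'$ to zero in the second. No new zero appears, and we reach the product of $\min(\lambda',P\lambda')$, of degree one, with $-N_\rho^{-1}F_P(p)$. The same procedure with $p=p'+N_\rho^{-1}H\lambda$ leads to the product of $\min(\lambda,M\lambda)$ with the identity. Since $\dim V$ is even, $\det(-N_\rho^{-1})>0$, and (2.13) follows.

*Step 3: $F_{P_0}$ is locked.* Let $P\in\mathcal P$ and $x\in X$. For $y\ne x$ we have $M_{yx}\ge\max(M_{xx},0)$ and $0<P_{yx}\le P_{xx}$. Put $c=1-M_{xx}/P_{xx}=1+O(\rho)$. Then

$$(cPe_x-H^Tx)_y=M_{yx}-M_{xx}P_{yx}/P_{xx}\ge0,$$

with equality for $y=x$. So $\lambda_P(x)=ce_x$, and $F_P(x)=(c-1)N_\rho x$. In particular, $\langle F_P(x),\tilde p-x\rangle=O(\rho^2)$ whenever $(x,y)$ is a contact and $\tilde p=y+O(\rho)$.

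Let $z\in\overline U_x$ be inward for $F_P$. Apply Lemma 1 with $p'_x=z$, all other points being those of $X$. As in (2.3), we obtain

$$F_P(z)=O(\rho^2),\qquad z-x=O(\rho^2).\tag{2.14}$$

Thus no $F_P$ with $P\in\mathcal P$ has an inward point with $\rho^{3/2}\le|z-x|\le\rho$.

A zero of $F_P$ on $\mathbb S$ has the form $\sum\lambda_yy$, where $\lambda\ne0$ and $\min(\lambda,M\lambda)=0$. By (2.11), $\lambda$ is supported in one cluster $Y_x$, and the zero lies in $U_x$. This cluster is not off. If $\tau=0$, it is not on either.

Start with all clusters off and $\tau=\rho$, so that every entry of $M$ is at least $\rho$. If $z\in\overline U_x$ were inward, then $\lambda=\lambda_P(z)$ would satisfy

$$0=\langle\lambda,P\lambda-H^Tz\rangle=\langle\lambda,M\lambda\rangle+\langle H\lambda,N_\rho^{-1}F_P(z)\rangle\ge\rho(e^T\lambda)^2-O(\rho^2)\,e^T\lambda.$$

This gives $e^T\lambda=O(\rho)$. Then $z=N_\rho^{-1}(H\lambda-F_P(z))=O(\rho)$, which is impossible. So every $U_x$ has index zero, and this remains true as $\tau$ decreases to $0$.

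Now turn the single cluster $Y_x$ on, continuously. Zeros on $\mathbb S$ can occur only in $U_x$, so the index of $\mathbb S\setminus\overline U_x$ does not change. By (2.12) and (2.13), the degree changes from $1$ to $1-m_x$. By (2.2), the index of $U_x$ becomes $m_x$. Turning on the other clusters creates no zero in $\overline U_x$. Hence

$$\operatorname{ind}(F_{P_0},U_x)=m_x\ne0\qquad(x\in X),$$

and $F_{P_0}$ is locked.

*Step 4: conclusion.* Within $\mathcal F$, being locked is preserved by uniformly small changes on $\mathbb S$. So for all $P$ in a neighbourhood of $P_0$, symmetric or not, $F_P$ is locked and $M$ is an $R_0$-matrix of degree zero.

Given $r$ and $h$, the maps $z\mapsto F(Rz)/R$ belong to $\mathcal F$ and tend uniformly to $F_P$ as $R\to\infty$. They are locked for large $R$. By Theorem 1, $F$ has a zero, so (1.1) is solvable.

For $n>n_0$, replace $P_0$ by $P_0\oplus I$ and append zero columns to $H$. This changes neither $F_{P_0}$ nor the degree, and the same argument applies. ∎

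The last remark also shows that $M\oplus I_m$ is universal for every $M\in\mathcal O_n$. The next result shows that Theorem 3 depends on more than the boundedness and upper semicontinuity of $\partial h$.

**Corollary 1.** *Let $M\in\mathcal O_n$.*

*(a) There is a bounded continuous $g:\mathbb R^n_+\to\mathbb R^n$ such that no $x\ge0$ satisfies $\min(x,Mx+g(x))=0$.*

*(b) For some $m$, the universal matrix $M\oplus I_m$ is joined by a path of $R_0$-matrices to a matrix for which (1.1), with $h=0$ and a suitable $r$, has no solution.*

PROOF: Let $\Delta=\{u\ge0:e^Tu=1\}$. Let $\mathcal R$ be the set of continuous $f:\Delta\to\mathbb R^n$ with $\min(u,f(u))\ne0$ everywhere. It is open in the uniform norm. Extend each $f$ homogeneously to the orthant. The degree of $z\mapsto f(z^+)-z^-$ is constant along paths in $\mathcal R$. For $f=M$ it is given by the sum (1.2), and so is zero.

We join $M$ to the constant $-e$ in $\mathcal R$. First move linearly to $f(u)=\min(u,Mu)$. This map is nowhere zero and has $f_i\le0$ where $u_i=0$. Every map with these two properties lies in $\mathcal R$. Subtract a small multiple of $e$ to make the inequalities strict. The linear homotopy to $-e$ on $\partial\Delta$ then avoids zero, and extends to $\Delta$ by the homotopy extension property.

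We now have $f=-e$ on $\partial\Delta$, so $f(z^+)-z^-\le0$ outside the open positive orthant. The map $f/|f|$ from the sphere $\Delta/\partial\Delta$ to $S^{n-1}$ therefore has degree zero. By Hopf's theorem, $f$ deforms to $-e$ through nowhere-zero maps, relative to $\partial\Delta$. This gives a path $f_\tau$ in $\mathcal R$ with $f_0=M$ and $f_1=-e$.

For (a), choose a continuous $\tau(x)\in[0,1]$, equal to $1$ for $e^Tx\le1$ and to $0$ for $e^Tx\ge2$. Take

$$g(x)=(1+e^Tx)\,f_{\tau(x)}(x/e^Tx)-Mx,\qquad g(0)=-e.$$

For (b), note that the functions $\langle w,u\rangle^+$ have dense span in $C(\Delta)$. Indeed, their closed span contains every $\exp\langle w,u\rangle$, and the Stone–Weierstrass theorem applies. So there are an $m\times n$ matrix $W$ and a continuous family $C_\tau$, with $C_0=0$, such that $Mu+C_\tau(Wu)^+$ approximates $f_\tau(u)$ uniformly, as closely as we wish. Consider

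$$\begin{pmatrix}M&C_\tau\\-W&I_m\end{pmatrix}.$$

When $h=0$ and the last $m$ entries of $r$ vanish, complementarity forces the last $m$ variables to equal $(Wx)^+$. These are therefore $R_0$-matrices. For $\tau=1$ and $r=(-e,0)$ there is no solution. For $\tau=0$, scaling $W$ to zero leads to $M\oplus I_m$. ∎

## 3. An application

The orthant entered the proof of Theorem 3 only through its convexity and its shape at infinity. The same matrices therefore give existence under further convex constraints. Examples are the nonempty sets

$$\{x\ge0:c_1(x)\ge0,\dots,c_m(x)\ge0\},$$

where the $c_i$ are finite, concave and nondecreasing in each variable.

**Theorem 4.** *Let $M\in\mathcal O_n$, and let $C\subset\mathbb R^n$ be a nonempty closed convex set with recession cone $\mathbb R^n_+$. For every $r$ and every Lipschitz convex $h$, there are $x\in C$ and $y\in\partial h(x)$ such that*

$$\langle Mx+y+r,\,x'-x\rangle\ge0\qquad\text{for all }x'\in C.\tag{3.1}$$

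PROOF: In Step 2 above, let $\lambda(p)$ be the solution of (3.1) with data $(P,\,r-H^Tp,\,h)$. As before, $\lambda$ is Lipschitz, $F\in\mathcal F$, and a zero of $F$ solves the required problem.

The maps $\lambda(Rp)/R$ have a common Lipschitz constant, and their values at $0$ tend to $0$ as $R\to\infty$. Fix $p$, and let $\lambda^*$ be a cluster point. It lies in the recession cone $\mathbb R^n_+$. Fix $x_0\in C$, and test the inequality for $\lambda(Rp)$ with $x'=x_0+R\lambda'$, where $\lambda'\ge0$. Dividing by $R^2$ and passing to the limit gives

$$\langle P\lambda^*-H^Tp,\,\lambda'-\lambda^*\rangle\ge0.$$

Thus $\lambda^*=\lambda_P(p)$. It follows that $F(Rz)/R\to F_P(z)$ uniformly on $\mathbb S$, and Theorem 1 applies as in Step 4. ∎

## 4. Numerical examples

**Example 1.** The matrix $-I$ is an $R_0$-matrix. For $M$ near $-I$ we have $e^TM<0$, so (1.1) with $r=-e$ and $h=0$ is infeasible. These matrices have degree zero. Hence, for $n\ge n_0$, the universal and the non-universal $R_0$-matrices of degree zero both have nonempty interior.

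**Example 2.** Let $V=\mathbb C$, $N=1+i$ and $X=\{1,i,-1,-i\}$. The contacts are the four pairs $(x,ix)$. Condition (J1) holds, and equal weights give (J2), because

$$(1-i)(i-1)+(1+i)(-i-1)=0.$$

There are twelve real unknowns $(\phi,\gamma)$ and at most three independent equations, so the kernel has dimension at least nine. Condition (J3) would allow at most eight, including the addition of a constant to $\gamma$. The square is therefore not jammed: it has too few contacts.

**Example 3.** For $s=7$, the construction of Theorem 2 gives $2401$ points in dimension $288$. Here

$$\nu=\big(\tfrac17,\tfrac67,1,-1,1,-1,-1\big),\qquad|T_j|=24\,(7-\omega(j)),$$

so each point is the first member of $864$ contacts. Conditions (J1) and (J2) hold, the weights (2.9) being $(1,1,3,1,\tfrac{15}{13})$. Since Lemma 2 is asymptotic, we do not assert (J3) for this first value of $s$.
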